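# Memoryless Q-Learning in Oligopoly: A Folk Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** With rare but persistent exploration, memoryless Q-learning selects the Nash equilibrium of the prisoner's dilemma and of homogeneous Bertrand competition. This paper shows that with differentiated products it obeys a folk theorem instead. For patient learners on a fine price grid, every strictly individually rational price profile is close to a stochastically stable one, and every stochastically stable profile is close to an individually rational one. Collusion does not require patience: in a logit duopoly, every feasible pair of profits above Nash is approximately stochastically stable at any discount factors, including zero. The theorems allow any number of asymmetric firms, any learning rates below one, and any initialization.

## 1 Introduction

Pricing algorithms reach supra-competitive prices in simulations, even when they cannot observe or remember their rivals' prices. The significance of this finding depends on whether it survives further learning. If it does not, memoryless collusion reflects training that was stopped too early.

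The available stochastic stability results support that reading. Xu and Zhao (2026) prove that the Nash equilibrium is the only stochastically stable outcome of memoryless Q-learning in a class of symmetric two-player games that includes homogeneous Bertrand competition. Liu, Xu and Zhao (2026) show that one period of memory can make cooperation stochastically stable in the prisoner's dilemma. Together, these results suggest that long-run collusion needs memory.

This paper shows that it does not, once products are differentiated. I study standard $\varepsilon$-greedy Q-learning under the same long-run criterion, in smooth price competition among any number of firms. There are two main results.

The first characterizes the long-run outcomes of patient learners. On a fine grid, the stochastically stable profiles approximate the profiles at which every firm earns more than its minmax profit. The criterion that isolates a single outcome in homogeneous Bertrand competition thus imposes no restriction beyond individual rationality. Stochastically stable profiles exist near the competitive prices, near the efficient collusive prices, and below the competitive prices.

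The second result removes patience. If prices are strategic complements and the equilibrium is unique, every profile that can be reached from it by gradually raising all profits is approximately stochastically stable. In a symmetric logit market this includes every common price between Nash and monopoly, even for myopic learners.

Both results rest on the effect of one firm's experiment on its *rivals*. A one-period price cut lowers their estimates of their current prices. If each rival's second choice is a neighboring price, the rivals switch together and stay there. Repeating this operation moves the market along paths of rising profits. Patience adds a second operation. Exploration lets a patient firm accumulate high estimates for many prices near cost. Once disturbed, it must try these prices one after another, and its rivals experience a prolonged price war. The proof uses such wars to erase the firms' estimates and then end the war at a prescribed profile.

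The results identify which outcomes keep positive long-run frequency. They do not determine those frequencies, which may be very unequal. They also require the price tick to be small relative to the learning parameters.

**Related literature.** Calvano et al. (2020) document collusion among Q-learners with memory under logit demand. Banchio and Mantegazza (2022) explain memoryless collusion through a continuous-time approximation. The stochastic stability approach originates with Foster and Young (1990) and Young (1993). Waltman and Kaymak (2007) and Dolgopolov (2024) apply it to Q-learning in the prisoner's dilemma, and Xu and Zhao (2026) is the closest predecessor of this paper. They also announce a companion paper on Cournot and smooth Bertrand competition, which I have not seen.

The two theorems parallel the folk theorems of Fudenberg and Maskin (1986) and Friedman (1971), although no incentive constraint is involved. Ashkenazi-Golan et al. (2024) prove a folk theorem for Q-learners with recall, initialized near an equilibrium of the repeated game. Here there is no recall, the outcomes need not be equilibria, and all of them recur from any single initialization. Wang and Wu (2026) obtain stochastically stable collusion from a different algorithm, which tests beliefs and explores at value-dependent rates.

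Three tools are borrowed. The erosion of unexplored Q-values in Lemma 1 adapts Observation 1 of Xu and Zhao (2026) and Lemma 2 of Liu, Xu and Zhao (2026), who also study closed classes under restricted experiments. The reduction to single mutations is standard (Nöldeke and Samuelson 1993; Fudenberg and Imhof 2006). Lemma 4 follows the best-reply iteration of Milgrom and Roberts (1990).

## 2 Model

There are $n\ge2$ firms. Firm $i$ has marginal cost $c_i$, chooses $p_i\in[c_i,\bar p_i]$, and earns $u_i(p)=(p_i-c_i)D_i(p)$. Its **security profit** is
$$v_i=\max_{p_i}u_i(p_i,c_{-i}).$$
Distances are measured in the supremum norm.

**Assumption 1 (Differentiated products).** Each $D_i$ is positive and twice continuously differentiable, and:

1. *(substitutes)* $\partial_jD_i>0$ for $j\ne i$;
2. *(single-peaked profit)* $\partial_i^2u_i<0$ wherever $\partial_iu_i=0$;
3. *(high ceiling)* $u_i(\bar p_i,p_{-i})<v_i$ for all $p_{-i}$.

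Thus $v_i>0$ is both the minmax and the maxmin profit. A profile is **individually rational** if $u_i(p)\ge v_i$ for all $i$, and strictly so if all these inequalities are strict. Individually rational profiles are interior. The next assumption is used only for Theorem 2 and its corollary.

**Assumption 2 (Strategic complements).** $\partial_i\partial_j\log D_i\ge0$ for $j\neq i$, and there is a unique pure Nash equilibrium $p^N$. Write $u^N=u(p^N)$.

**Example 1 (Logit demand).** Let
$$D_i(p)=\frac{e^{(q_i-p_i)/\nu}}{1+\sum_je^{(q_j-p_j)/\nu}},$$
with arbitrary qualities $q_i$, arbitrary costs, and differentiation $\nu>0$. Both assumptions hold when the ceilings are high enough. Moreover, each $\log u_i$ is concave in $p$.

**Updating rule.** Firm $i$ uses the grid $A_i=\{c_i,c_i+\Delta,c_i+2\Delta,\dots\}\cap[c_i,\bar p_i]$. It has a learning rate $\alpha_i\in(0,1)$ and a discount factor $\delta_i\in[0,1)$. The **value** $x_i^b$ of price $b$ is its Q-value multiplied by $1-\delta_i$. After charging $b$ and earning $u$, the firm revises only that value:
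$$x_i^b\leftarrow(1-\alpha_i)x_i^b+\alpha_i\Big[(1-\delta_i)u+\delta_i\max_{b'}x_i^{b'}\Big].$$

The price with the highest value is **greedy**. Ties are broken by a fixed priority, as in Liu, Xu and Zhao (2026). The greedy value moves toward the realized profit at rate $h_i=\alpha_i(1-\delta_i)$. Let $\underline h=\min_ih_i$.

Machine precision is finite. Values are multiples of $\rho$ in a fixed interval $[-\bar x,\bar x]$, where $\bar x>1+\max_{i,p}u_i(p)$. Each update is rounded to the nearest multiple, upward at ties. A **state** lists all values of all firms.

**Assumption 3 (Fine precision).** Let $g$ be the smallest positive difference between two grid profits of the same firm. The tolerance $\beta=\rho/\underline h$ satisfies $\beta\le\Delta^2$ and $10\beta\le(1-\delta_i)g$ for all $i$.

Assumptions 1 and 3 are maintained throughout.

## 3 Learning Dynamics and Long-Run Outcomes

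### 3.1 Unperturbed Dynamics

A firm **mutates** when it charges a price that is not greedy. The following lemma describes what happens to prices that are not explored. All proofs are in the appendices.

**Lemma 1 (Erosion).** *Fix a firm and a path of play.*

*(a) Suppose the firm never mutates to $b$ and never mutates while $b$ is greedy. Then the value of $b$, recorded at dates when $b$ is not greedy, never rises. It falls strictly across every spell in which $b$ is greedy.*

*(b) Suppose the firm mutates only to prices in a set $B$. Rank the prices outside $B$ by the pair (value, priority). The second-highest pair never rises, and it falls strictly whenever the first-ranked price changes.*

**Proposition 1.** *Without mutations, play reaches an absorbing state in finitely many periods. If $a$ is the greedy profile there, then $|x_i^{a_i}-u_i(a)|\le\beta$ for all $i$.*

### 3.2 Perturbed Dynamics

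Now let each firm independently draw a uniformly random price with probability $\varepsilon$ in each period, and otherwise charge its greedy price. Fix an initial state and let $\mu_\varepsilon$ be the long-run average distribution of the state. Its entries are bounded rational functions of $\varepsilon$, so $\mu_0=\lim_{\varepsilon\to0}\mu_\varepsilon$ exists. A profile is **stochastically stable** if it is the greedy profile of a state in the support of $\mu_0$.

A **transition** starts at an absorbing state and consists of one mutation followed by greedy play until absorption. A **component** is a minimal nonempty set of absorbing states closed under transitions.

**Proposition 2.** *The support of $\mu_0$ is a nonempty union of components.*

**Theorem 1 (Folk theorem).** *Fix the learning rates and $\eta>0$. There is $\bar\delta<1$ such that, for any discount factors in $(\bar\delta,1)$, all sufficiently small $\Delta$, and every initial state:*

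1. *every strictly individually rational profile is within $\eta$ of a stochastically stable profile;*
2. *every stochastically stable profile is within $\eta$ of an individually rational profile.*

An **improving path** is a continuously differentiable curve $\varphi$ on $[0,1]$, with $\varphi(0)=p^N$, along which every firm's profit has a positive derivative.

**Theorem 2 (Collusion without patience).** *Suppose Assumption 2 holds. Fix any learning rates, any discount factors, an improving path $\varphi$, and $\eta>0$. For all sufficiently small $\Delta$ and every initial state, some stochastically stable profile lies within $\eta$ of $\varphi(1)$.*

**Proof sketch.** By Proposition 2, it suffices to find in every component a state near the desired profile. The difficulty is that the values are initially arbitrary, so one mutation can set off a long sequence of switches that cannot be steered.

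Control is gained by letting only one firm explore. By Lemma 1, its rivals eventually stop reacting, which means that their unused prices have low values. The handovers of Section 4 can then move prices in small steps.

For Theorem 2, an induction along the best-reply iteration first brings prices near $p^N$. Control is established there, and handovers follow the improving path.

For Theorem 1, handovers prepare a price war. A first series of wars pushes almost all values down to the security profits. In a final war, each firm cycles through a stock of prices near cost. The lengths of the cycles are chosen so that no two firms try other prices at the same time until all of them try the desired profile.

## 4 Handovers and Price Wars

### 4.1 Construction of a Handover

At an absorbing state with profile $a$, firm $i$'s **margin** is $u_i(a)-\max_{b\ne a_i}x_i^b$. Put $\theta=(1-\max_i\alpha_i)/8$.

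**Lemma 2 (Handover).** *Take an absorbing state with profile $a$, a firm $k$, a **trigger** price $y\ne a_k$, and a number $m\ge10\beta/\theta$. Let $a'$ be a grid profile with $a'_k=a_k$ and $a_i'\ne a_i$ for $i\ne k$. Suppose that for every $i\neq k$:*

*(a) firm $i$'s margin is at least $m$;*

*(b) $h_i[u_i(a)-u_i(y,a_{-k})]\ge m$;*

*(c) $u_i(a_i',a_{-i})\le u_i(a)+\theta m$, and $u_i\ge u_i(a)-\theta m$ on $\prod_j\{a_j,a_j'\}$.*

*Suppose also that one of the following holds:*

*(d1) firm $k$ satisfies (a) and the lower bound in (c), and updating $y$ leaves its value at most $u_k(a)-m/2$;*

*(d2) $a'\ge a$, and updating $y$ does not make it greedy.*

*Then transitions lead to an absorbing state with profile $a'$. The only mutations are to the prices $a_i'$ for $i\ne k$, followed by one mutation to $y$. Each abandoned price $a_i$ is left with a value within $2\beta$ of*
$$(1-h_i)u_i(a)+h_iu_i(y,a_{-k}).$$

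### 4.2 Interpretation

A handover need not be individually profitable. A firm accepts a slightly worse price because its old price was discredited by a rival's experiment. Near equilibrium, a price increase has a second-order cost to the firm and a first-order benefit to its rivals, the asymmetry emphasized by Akerlof and Yellen (1985). Upward handovers therefore widen the margins needed for further handovers.

The discount factor works through the inflation of Q-values identified by Xu and Zhao (2026). A price near cost earns almost nothing, yet exploring it moves its value toward $\delta_i$ times the current profit. For a patient firm, such prices can stand near the top of the table. After a loss, the firm works through them for as many periods as there are such prices. A fine grid thus lets the Q-table store a long punishment, although the firm conditions on no history.

## 5 Application

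### 5.1 The Range of Collusive Profits

Call a price profile or profit vector *attainable* if, from every initial state, its distance from the stochastically stable ones vanishes as $\Delta\to0$.

**Corollary 1.** *Suppose Assumption 2 holds and each $\log u_i$ is concave, as in Example 1. Fix any learning rates and discount factors.*

1. *If firms are symmetric, every common price between the Nash price and the lowest common price that maximizes joint profit is attainable.*
2. *If $n=2$, every profit vector $u(p)$ that strictly exceeds $u^N$ in both coordinates is attainable.*

### 5.2 Nearly Homogeneous Goods

At the equilibrium studied by Xu and Zhao (2026), each firm already earns its security profit. No experiment by a rival can lower it, so condition (b) of Lemma 2 fails. In Example 1, equilibrium profit exceeds security profit for every $\nu>0$. Any degree of differentiation therefore overturns the selection of the Nash equilibrium, provided the grid is fine enough.

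## References

Akerlof, G. and J. Yellen (1985). Can small deviations from rationality make significant differences to economic equilibria? *American Economic Review* 75.

Ashkenazi-Golan, G., E. Plumb, D. Mergoni Cecchelli and C. Possnig (2024). The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725, revised version.

Banchio, M. and G. Mantegazza (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Calvano, E., G. Calzolari, V. Denicolò and S. Pastorello (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* 110.

Dolgopolov, A. (2024). Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior* 144.

Foster, D. and H. P. Young (1990). Stochastic evolutionary game dynamics. *Theoretical Population Biology* 38.

Friedman, J. (1971). A non-cooperative equilibrium for supergames. *Review of Economic Studies* 38.

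Fudenberg, D. and L. Imhof (2006). Imitation processes with small mutations. *Journal of Economic Theory* 131.

Fudenberg, D. and E. Maskin (1986). The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54.

Liu, H., Z. Xu and W. Zhao (2026). Memory-based algorithmic collusion. arXiv:2612.18408.

Milgrom, P. and J. Roberts (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58.

Nöldeke, G. and L. Samuelson (1993). An evolutionary analysis of backward and forward induction. *Games and Economic Behavior* 5.

Waltman, L. and U. Kaymak (2007). A theoretical analysis of cooperative behavior in multi-agent Q-learning. *IEEE Symposium on Approximate Dynamic Programming and Reinforcement Learning*.

Wang, H. and M. Wu (2026). How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

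Xu, Z. and W. Zhao (2026). Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147, first version 2024.

Young, H. P. (1993). The evolution of conventions. *Econometrica* 61.

## Appendix A. The Discrete Dynamics

### A.1 Rounding

Each update moves a value toward a *target*. For the greedy price, the target is the realized profit and the rate is $h_i$. For any other price, the target is the bracket in the updating rule and the rate is $\alpha_i$. Monotonicity of rounding gives three facts, the last of which also uses Proposition 1 and Assumption 3.

**(R1)** The new value lies between the old value and a number within $\beta$ of the target. It differs from the old value whenever that value is more than $\beta$ from the target. In particular, a greedy price stays greedy if its profit exceeds the firm's other values by more than $\beta$.

**(R2)** The greedy update is nondecreasing in the old value and in profit. Starting from an absorbing state, the value of a firm's greedy price therefore does not fall below its initial level while no rival charges less than at that state.

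**(R3)** At an absorbing state, a mutation to a strictly more profitable price strictly raises its value. A mutation to a strictly less profitable price does not make it greedy.

### A.2 Erosion and Components

*Proof of Lemma 1.* (a) The value of $b$ is unchanged while $b$ is not greedy. While it is greedy, the firm's other values are unchanged. The spell can therefore end only with the value of $b$ strictly below its level at the start.

(b) Among prices outside $B$, only the first-ranked can be updated. If it stays first, the second pair is unchanged. Otherwise the old second pair becomes first, and the new second pair lies strictly below it. ∎

*Proof of Proposition 1.* By Lemma 1(b) with $B=\varnothing$, each firm switches finitely often. Afterward, each greedy value follows a nondecreasing map on a finite ordered set and reaches a fixed point. The bound follows from (R1). ∎

*Proof of Proposition 2.* Let $P_0$ be the matrix of greedy play. Let $P_i$ be the matrix for a period in which only firm $i$ randomizes. The perturbed matrix is
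$$P_\varepsilon=P_0+\varepsilon\sum_i(P_i-P_0)+O(\varepsilon^2).$$
The limit $\mu_0$ is stationary for $P_0$, so it is supported on absorbing states. For an absorbing state $s$, let $f_s$ indicate the states from which greedy play ends at $s$. Then $P_0f_s=f_s$. Divide $\mu_\varepsilon(P_\varepsilon-I)f_s=0$ by $\varepsilon$ and take the limit:
$$\mu_0(s)=\frac1n\sum_i\mu_0P_if_s.$$
Thus $\mu_0$ is stationary for a finite chain whose edges, apart from loops, are the transitions. Its support is a union of that chain's recurrent classes, which are the components. ∎

A **rule** restricts which mutations may be used. A **class** of a rule is a minimal nonempty set of absorbing states closed under permitted transitions. Permitted transitions lead from every absorbing state to a class, and all permitted transitions within a class lie on one closed path. Lemma 1 therefore has two consequences, which cover all dates within those transitions.

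**(E1)** If the rule forbids mutating to or from $b$, then in a class $b$ is greedy always or never.

**(E2)** If the rule confines a firm's mutations to $B$, then in a class at most one of its prices outside $B$ is ever greedy. In particular, a firm that never mutates never switches.

### A.3 Handovers

*Proof of Lemma 2.* Write $u_i=u_i(a)$. Each $i\ne k$ in turn mutates to $a_i'$ until its value first exceeds $u_i-m/2$. The target is within $\theta m+\beta$ of $u_i$, so this takes finitely many transitions. The resulting value is at most
$$(1-\alpha_i)(u_i-m/2)+\alpha_i(u_i+\theta m+\beta)+\beta\le u_i-3\theta m+2\beta.$$
By (c) and (R1), the value of $a_i$ stays at least $u_i-\theta m-\beta$. Hence no firm $i\ne k$ switches during this preparation.

Now firm $k$ mutates to $y$. The value of each $a_i$ falls to the stated level, which is at most $u_i-m+2\beta$. Thus $a_i'$ becomes greedy. It remains greedy because its profit is at least $u_i-\theta m$. Firm $k$ never switches, by (R1) under (d1) and by (R2) under (d2). ∎

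The following notation is used in both remaining appendices.

- $\mathcal P$ is a compact interior neighborhood of the individually rational set on which $u_i\ge v_i/2$.
- $L$ is a Lipschitz constant for all profits.
- $\lambda>0$ is a lower bound on $\partial_ju_i(p)$, $j\ne i$, whenever $p_i$ is the $i$th coordinate of a point of $\mathcal P$.
- A price is **near cost** if it is within $\sqrt\Delta$ of cost. It earns $o(1)$ against any rival prices.
- $\chi\in(0,\min_iv_i/4]$ is a lower bound on the loss that one firm's move to a price near cost inflicts on each rival, at any profile in $\mathcal P$.

All $o(1)$ terms refer to $\Delta\to0$ and are uniform in the state.

**Lemma 3 (Walks).** *Fix $m>0$, and suppose all margins are at least $4m$. For small $\Delta$, a sequence of handovers can be carried out if:*

1. *each changes every price by at most $\theta m/L$;*
2. *each trigger inflicts a loss of at least $4m/h_i$ on each rival $i$;*
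3. *each trigger is left with a value no higher than the larger of its old value and the firm's current profit minus $4m$;*
4. *no firm's profit at an absorbing state falls more than $2m$ below an earlier one.*

*Mutations to higher prices that satisfy condition 3 may be inserted anywhere.*

*Proof.* Inductively, every non-greedy value at an absorbing state is at most some earlier or current profit minus $4m-2\beta$. By condition 4, margins stay at least $m$. Lemma 2 applies with (d1). Inserted mutations dislodge nobody, by (R2). ∎

If $4m\le\chi\underline h$, triggers near cost satisfy conditions 2 and 3 throughout $\mathcal P$.

The **twins** of a real price are the two lowest grid prices at or above it. To *move* to a nearby real profile, use two handovers. Firm 1 triggers the first, and every other firm switches to a twin of its destination different from its current price. Firm 2 triggers the second in the same way. All firms then charge twins of their destinations. In a **twin handover**, the non-triggering firms simply switch to their other twins.

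## Appendix B. Proof of Theorem 1

### B.1 Individual Rationality Is Necessary

Let $b$ be a grid price that guarantees firm $i$ at least $v'=v_i-L\Delta$. Whether or not $b$ is greedy, its unrounded update is at least $(1-h_i)x_i^b+h_iv'$. Its value therefore rises strictly when updated below $v'-\beta$, and never crosses that threshold downward. In a component it must be at least $v'-\beta$. By Proposition 1, every profile $a$ in a component satisfies
$$u_i(a)\ge v_i-L\Delta-2\beta.\tag{1}$$
Part 2 follows by compactness.

### B.2 Strict Individual Rationality Is Sufficient

By taking a finite net, it suffices to treat one strictly individually rational profile $p^*$. Shrink $\eta$ and choose $\zeta>0$ so that all profiles within $\eta$ of $p^*$ are interior and satisfy $u_i>v_i+4\zeta$. I show that every component contains a profile within $\eta+o(1)$ of $p^*$. All constructions start in the component and hence remain in it.

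Write $\gamma=1-\bar\delta$. Constants in $O(\gamma)$ do not depend on the discount factors. Once these factors are fixed, *bounded* means bounded independently of $\Delta$ and of the state. *Separated* means at a distance bounded away from zero in the same sense.

**Step 1: Constants.** Let $E$ be the compact set of individually rational profiles at which firm 1 best responds. On $E$ we have $\partial_1u_1=0$ and $\partial_1^2u_1<0$. Raising $p_1$, while raising the other prices at a sufficiently smaller rate, therefore increases every profit and decreases $\partial_1u_1$.

By compactness, there are a vector $w$, numbers $\xi,\kappa>0$, and a neighborhood of $E$ with the following properties. For each $p$ in the neighborhood, the segment from $p$ to $\hat p=p+w$ lies in a fixed compact subset of the interior of $\mathcal P$. With $\hat u=u(\hat p)$ and any $z\in[\hat p_1-2\xi,\hat p_1-\xi]$:

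- **(C1)** $\frac{d}{dt}u_i(p+tw)\ge\kappa$ for all $i$ and $t\in[0,1]$.
- **(C2)** $u_1(z,\hat p_{-1})\ge\hat u_1+\kappa$, and $u_i(z,\hat p_{-1})\le\hat u_i-\kappa$ for $i\ne1$.
- **(C3)** Starting from $\hat p$ or $(z,\hat p_{-1})$, a move to cost by any rival of $i$ leaves $i$ at most $\hat u_i-\kappa$.

To obtain these, choose $w$ first, then $\xi$ small relative to $w$ and $\chi/L$, and then $\kappa$. Shrink $\zeta$ and $\chi$ so that $\zeta\le\kappa/10$ and $\chi\le\min\{\kappa/2,\lambda\eta/4\}$. None of these constants depends on the discount factors.

Next put
$$m_0=\frac{\chi\underline h}{8},\qquad s=\frac{\theta m_0}{L},\qquad m=\min\Big\{m_0,\frac{\lambda s}{12}\Big\},\qquad\omega=\frac{m}{8L|w|}.$$
Choose $\sigma>0$ with $\sigma\le\min\{s/4,\xi/2\}$ and $4L\sigma\le\theta\min\{m,\kappa\omega\}$. These five numbers are $O(\gamma)$.

Call the prices $c_i+j\sigma$, $j=0,1,\dots$, *lattice points*. Let $\Lambda_i$ contain the first $3+\lceil4\bar x/(h_1\kappa)\rceil$ grid prices at or above each lattice point. The size of $\Lambda_i$ is bounded.

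**Step 2: Obtaining margins.** Let only firm 1 mutate, within $\Lambda_1$, and pass to a class of this rule. By (E2), its rivals never switch. By (R3) and (R1), firm 1 can reach a price at least as profitable as every price in $\Lambda_1$. Call the resulting state the *launch state*.

Since a mutation to $c_1$ dislodges no rival, each rival has margin at least $h_i\chi-2\beta\ge7m_0$. Apply Lemma 2 with $m_0$, condition (d2), and a trigger near cost for firm 1. Each rival raises its price by between $s/2$ and $s$, to a twin of a lattice point. The rivals retain margins of at least $6m_0$, and firm 1 obtains a margin of at least $\lambda s/2-\beta$. All margins are now at least $4m$.

Let $p$ be the new profile. By (1), $u_i(p)\ge v_i-O(\gamma)$, and firm 1 is within $O(\gamma)$ of its best-reply profit. For small $\gamma$, compactness places $p$ in the neighborhood from Step 1.

**Step 3: Storing blocks.** Take points spaced at most $\sigma$ apart on the segment from $p$ to $\hat p$, and round them to the lattice. Call these profiles *sites*. Move through the sites toward $\hat p$. By (C1) and Lemma 3, this is feasible even if we backtrack by up to $2\omega$ in the parameter $t$.

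Each handover used for a move, including the one in Step 2, has its own trigger, near cost and outside $\Lambda_i$. Call these *single-use triggers*. Since all launch values are at most $\hat u_i-\kappa+O(\gamma)$, a single-use trigger ends with value at most
$$\hat u_i-(1-\alpha_i)\kappa+O(\gamma).\tag{2}$$

A **block** for firm $i$ is a bounded set of other prices near cost, also outside $\Lambda_i$. Let
$$I_i=[\delta_i^5\hat u_i,\ \delta_i^2\hat u_i].$$

**Claim 1.** *For any $V_i\in I_i$, all values in firm $i$'s block can be set within any prescribed positive distance of $V_i$. The number of moves depends on the accuracy but not on the block sizes.*

*Proof.* Choose $t_i$ with $\delta_iu_i(p+t_iw)=V_i$. The window $[t_i-\omega,t_i+\omega]$ lies in $(1/2,1)$, because $t_i=1-O(\gamma)$ and $\hat u_i-V_i/\delta_i>m$. Treat the firms in increasing order of $t_i$.

At a site $p'$ in the window, firm $i$ can update each block price once by using it to trigger a twin handover. The target is $\delta_iu_i(p')+o(1)$. The numbers $\tau=\delta_iu_i(p')$ span an interval containing $V_i$, of length at least $\delta_i\kappa\omega$. Adjacent ones differ by at most $2\delta_iL\sigma$, which is less than $1-\alpha_i$ times that length.

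The images of this interval under the maps $x\mapsto(1-\alpha_i)x+\alpha_i\tau$ therefore cover it. Consequently, for each $r$, some composition of $r$ such maps sends a point of the interval to $V_i$. It sends every point of $[-\bar x,\bar x]$ to within $2\bar x(1-\alpha_i)^r$ of $V_i$. Visit the corresponding sites in order, updating the whole block at each visit. ∎

We always choose the accuracy so that block values exceed $\delta_i^6\hat u_i$ and lie within $h_iV_i/4$ of $V_i$.

**Step 4: Starting the war.** At the last site, choose $z\in\Lambda_1\cap[\hat p_1-2\xi,\hat p_1-\xi]$. Firm 1 mutates to $z$ repeatedly. Each mutation triggers a handover in which its rivals rise by one tick, using (d2), until the mutation that makes $z$ greedy.

By (C2), each mutation raises the value of $z$ by at least $h_1\kappa/2$. Thus $z$ becomes greedy before the rivals leave their sets $\Lambda_i$. Call the next period date 0. The *war* is the greedy play that follows.

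At date 0, a price outside firm $i$'s block with value at least $\delta_i^6\hat u_i$ belongs to $\Lambda_i$. It is either within $O(\gamma)$ of $\hat p_i$ or is firm 1's price $z$. Indeed, (C1) excludes untouched prices and prices abandoned at earlier sites, while (2) excludes single-use triggers. Put
$$C_0=\Big\lceil\sum_i\frac{4\bar x|\Lambda_i|}{h_i\kappa}\Big\rceil.$$

**Claim 2.** *The launch state determines sets $\Gamma_i\subset\mathbb R$, of bounded size independent of the blocks and the accuracy, with the following property. If each block has more than $C_0$ prices, and the interval spanned by its values is separated from $\Gamma_i$, then every firm reaches its block by date $C_0$ and plays its block prices once each, consecutively.*

*Proof.* Up to $o(1)$, all prices charged since launch are lattice points or launch prices. At date 0, the value of a price in $\Lambda_i$ results from boundedly many updates. They start either from its launch value or from the profit at the last absorbing state where it was greedy. Their targets lie within $o(1)$ of a set of bounded size. Let $\Gamma_i$ collect all possible results, allowing $C_0$ further updates at such profiles.

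Separation implies that a firm reaching its block by date $C_0$ has no other value among its block values. Each block price earns $o(1)$, so playing it multiplies its value by $1-h_i$, up to $o(1)$, and puts it below the unplayed ones. The firm therefore plays through the block.

Until some rival reaches its block, (C2) gives firm 1 at least $\hat u_1+\kappa-O(\gamma)$, so it stays at $z$. Each rival earns at most $\hat u_i-\kappa+O(\gamma)$. Once a rival is on its block, (C3) gives this upper bound to every firm that has not reached its own.

In each period with such a profit, one value in $\Lambda_i$ falls by at least $h_i\kappa/2$. Firm $i$ can have at most $4\bar x|\Lambda_i|/(h_i\kappa)$ such periods. All firms thus reach their blocks by date $C_0$. ∎

Since $\Gamma_i$ has bounded size, some $V_i\in I_i$ is separated from it. The hypothesis of Claim 2 can therefore be met using a bounded number $N_0$ of single-use triggers, whatever the block sizes.

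**Step 5: Deflating the tables.** Let $B_i(M)$ consist of $\Lambda_i$ and the $N_0+M$ lowest grid prices outside it. These prices suffice for Steps 2–4 with a block of size $M$.

Fix a firm $j$. Confine its mutations to $B_j(C_0+1)$ and those of each rival $i$ to $B_i(M)$. Pass to a class of this rule. From there carry out Steps 2–4, with a block of size $C_0+1$ for $j$ and size $M$ for the others.

From date $C_0$ to date $M-1$, all rivals of $j$ charge near cost, so $j$ earns at most $v_j+o(1)$. While its greedy value exceeds $v_j+\zeta$, each period lowers one of its values by at least $h_j\zeta/2$. By (E2), it uses at most $|B_j(C_0+1)|+1$ prices. For a sufficiently large bounded $M$, there must therefore be a date at which *all* its values are at most $v_j+\zeta$.

Do this for each firm in turn. After its turn, firm $j$ mutates only within $B_j(M)$. By Lemma 1(b), all but $|B_j(M)|+1$ of its values remain at most $v_j+\zeta$.

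**Step 6: Preparing the final war.** Start again at Step 2. By Lemma 1(b), each firm still has boundedly many values above $v_i+\zeta$ at launch. There are about $\Delta^{-1/2}$ prices near cost. By the pigeonhole principle, we can draw the single-use triggers from a supply, growing without bound as $\Delta\to0$, whose launch values agree up to $o(1)$.

Call a price a **stray** if it belongs to $\Lambda_i$, is the launch price, is a single-use trigger, or has launch value above $v_i+\zeta$. Blocks will contain no strays.

Suppose that, after the firm first reaches its block, a stray is played only against prices near cost and only while its value exceeds $v_i+\zeta$. Step 7 verifies this. Each play lowers its value by at least $h_i\zeta/2$, so it is played boundedly often. We can thus enlarge $\Gamma_i$ to contain, up to $o(1)$, every value that a stray takes during the war. Its size remains bounded, and it is fixed before the following choices are made.

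*Landing prices.* One of the intervals $[p_i^*-\eta,p_i^*-\eta/2]$ and $[p_i^*+\eta/2,p_i^*+\eta]$ is at least $\eta/2$ from firm $i$'s price at the middle site, the one nearest to $t=1/2$. The function $u_i(\cdot,c_{-i})$ is constant on no interval. We can therefore choose $b_i$ in that interval so that $\pi_i=u_i(b_i,c_{-i})$ is separated from
$$\Big\{\frac{y'-(1-h_i)y}{h_i}:\ y,y'\in\Gamma_i\Big\}.\tag{3}$$

Choose $M'$ **landing prices** within $\sqrt\Delta$ of $b_i$ that are not strays and whose launch values agree up to $o(1)$. The bounded number $M'$ is fixed in Step 7. At the middle site, mutate to each landing price the least number of times needed to lift their common value above $v_i+3\zeta$. Denote the result by $X_i^0$.

The profit $u_i'$ at that site is at least $v_i+\kappa/2-O(\gamma)$, and the targets are $u_i'+O(\gamma)$. Hence
$$X_i^0\le u_i'-(1-\alpha_i)(\kappa/2-3\zeta)+O(\gamma)<u_i'-4m.$$
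If $b_i$ is above the current price, Lemma 3 allows these mutations to be inserted. If it is below, they trigger twin handovers. In that case, finish with one more twin handover with a single-use trigger, so that no stray's value depends on $b_i$ beyond $o(1)$. Since $X_i^0<\delta_i^6\hat u_i$, Step 4 is unaffected.

Define
$$X_i^{l+1}=(1-h_i)X_i^l+h_i\pi_i.$$
This sequence decreases to $\pi_i\le v_i$ and satisfies $X_i^{l+1}\ge(1-h_i)X_i^l$. By (3), at least one of any two consecutive terms is separated from $\Gamma_i$.

*Block values.* Choose distinct primes $J_1,\dots,J_n$ with
$$(1-h_i)^{J_i-1}I_i\subset(v_i+2\zeta,\ v_i+3\zeta).\tag{4}$$
This is possible for small $\gamma$. The admissible $J_i$ fill an interval whose lower end grows at least like $1/\gamma$ and whose ratio of endpoints stays above a constant greater than one. By the prime number theorem, such an interval eventually contains $n$ primes.

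Since $\delta_i\le1-h_i$, the interval on the left of (4) contains three consecutive terms $X_i^l$. Among the second and third, choose $Y_i=X_i^{K_i}$ separated from $\Gamma_i$. Now choose $V_i\in I_i$ with two properties:

- The number $(1-h_i)^{J_i-1}V_i$ exceeds $Y_i$ by less than $\frac12\min\{h_i\zeta,\operatorname{dist}(Y_i,\Gamma_i)\}$.
- Every $(1-h_i)^jV_i$, for $0\le j<J_i$, is separated from $\Gamma_i\cup\{X_i^0,\dots,X_i^{K_i}\}$.

The first condition allows an interval of length bounded away from zero. The second excludes small neighborhoods of boundedly many points. Both can therefore be met. Choose the accuracy in Claim 1 so that they hold throughout the interval spanned by the block values.

**Step 7: Ending the war.** Suppose for the moment that, after reaching its block, firm $i$ faces rivals near cost whenever it plays outside the block. Its play then has the following form.

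It makes $J_i$ uninterrupted passes through its block, at values approximately $(1-h_i)^jV_i$. Between passes it plays strays and landing prices. Before the last pass, each landing price has been played exactly $K_i$ times. Immediately after the last pass, the landing prices have value $Y_i+o(1)$ and all other values are lower. Until then, the greedy value exceeds $v_i+\zeta$, so no other price is played.

Let $M_i$ be the block size. Let $C_1$ bound the number of stray plays by any firm, including those before the first pass. This bound does not depend on $M'$ or the block sizes. Choose $M'>C_1+\max_iJ_i$. For a large bounded $T$, set
$$M_i=\Big\lfloor\frac{T-K_iM'}{J_i}\Big\rfloor.$$
The first date $T_i$ after firm $i$'s last pass satisfies
$$T-J_i\le T_i\le T+C_1.\tag{5}$$

The interruption after its $j$th pass, for $1\le j<J_i$, occurs within a distance of $jT/J_i$ that is bounded independently of $T$. Because the $J_i$ are distinct primes, all fractions $j/J_i$ are distinct and lie in $(0,1)$. For large $T$, the interruptions are therefore disjoint from one another, occur after date $C_0$, and end before any $T_i$.

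During each interruption, every rival is consequently playing its block. Block prices earn $o(1)$ against anything, so the interruption does not disturb the rivals' passes. Induction on the date now verifies the suppositions in this step and in Step 6, for each firm $i$ up to date $T_i$.

For $M'$ periods from $T_i$, firm $i$ has a landing price not played since that date, so its greedy price is a landing price. By (5), all firms charge landing prices at date $\max_iT_i$. Each then earns more than $v_i+4\zeta-o(1)$, while its non-greedy values are at most $v_i+3\zeta+o(1)$. By (R1), nobody switches again. The war ends at an absorbing state with profile $b+o(1)$, and Proposition 2 completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Let $\underline b_i$ and $\bar b_i$ be the least and greatest best replies on the grid. Under Assumption 2, the ratio $u_i(b',\cdot)/u_i(b,\cdot)$ is nondecreasing for $b'>b>c_i$. Hence, if a lower price is strictly better than a higher one, it remains so when rivals lower their prices. Both best-reply maps are nondecreasing.

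By Tarski's theorem, $\bar b$ has a greatest fixed point $\bar e$, and $a\le\bar b(a)$ implies $a\le\bar e$. Likewise, $\underline b$ has a least fixed point $\underline e$, and $a\ge\underline b(a)$ implies $a\ge\underline e$. Both are grid equilibria, so continuity and uniqueness imply that they converge to $p^N$.

### C.1 Reaching Competitive Prices

For a grid profile $q$, the *$q$-rule* allows firm $i$ to mutate only when its greedy price and its new price are both at least $q_i$.

**Lemma 4.** *From every absorbing state, the $\bar e$-rule permits reaching a state whose profile is at most $\bar e$.*

*Proof.* Start with the highest grid profile $q$. Whenever $b=\bar b_i(q_{-i})<q_i$ for some $i$, replace $q$ by $q'=(b,q_{-i})$. This iteration ends at $\bar e$. I show inductively that the $q$-rule permits reaching a profile $a\le q$ from every absorbing state. This is trivial at the start.

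Assume it for $q$, and take a class of the $q'$-rule. The class contains states with $a\le q$. Suppose that none has $a\le q'$.

By (E1), each rival $j$ either keeps one price below $q_j$ throughout the class or always charges at least $q_j$. Thus all states with $a\le q$ have the same rival profile $a_{-i}$, and rivals never charge less than $a_{-i}$. Among these states, choose one that maximizes $x_i^b$.

Price $b$ is strictly better than $a_i>b$ against $q_{-i}$, and hence against $a_{-i}$. A mutation to $b$ strictly raises its value. Now use the $q$-rule to return to a profile at most $q$. On the way, $b$ is updated only when greedy, and then earns at least $u_i(b,a_{-i})\ge u_i(a)+g$. By (R1), its value stays strictly above its original level. This contradicts maximality. ∎

**Lemma 5.** *Every component contains a state with profile $p^N+o(1)$ at which all firms except possibly one have margin at least $\lambda\Delta/2$.*

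*Proof.* *Case 1: some state in the component has $a\le\bar e$ and $a_i<\underline b_i(a_{-i})$ for some $i$.* Let firm $i$ mutate to $\underline b_i(a_{-i})$ until it is greedy. By (R1)–(R3), it adopts that price and no rival switches. Repeat until $a\ge\underline b(a)$. The profile stays at most $\bar e$, so it ends in $[\underline e,\bar e]$. The last increase gives every other firm a margin of at least $\lambda\Delta-\beta$.

*Case 2: every state in the component with $a\le\bar e$ has $a\ge\underline b(a)$.* Let $B_i=\{c_i\}\cup\{b:b\ge\underline e_i\}$. Allow a mutation only if the greedy price and the new price both lie in $B_i$, and pass to a class. By Lemma 4, the class contains states with $a\in[\underline e,\bar e]$. By (E1), no price outside $B_i$ is ever greedy in it.

Put $r_i=(1+\delta_i)u_i^N/2$. Among the states just described, minimize $\sum_i(x_i^{c_i}-r_i)^+$. If a term were positive, a mutation to that cost would strictly lower it. We could then return to $[\underline e,\bar e]$ by Lemma 4, without raising any term, by Lemma 1(a). Hence $x_i^{c_i}\le r_i$ for all $i$.

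Let
$$W=\big(\Delta+|\underline e-p^N|+|\bar e-p^N|\big)^{1/2}=o(1).$$
Each firm now mutates to every price $b>p_i^N+W$ until
$$x_i^b=(1-\delta_i)u_i(b,a_{-i})+\delta_iu_i(a)+o(1).\tag{6}$$
These prices exceed $a_i+\Delta$ and are strictly less profitable than $a_i$, because $a_i\ge\underline b_i(a_{-i})$. Nobody switches, by (R2) and (R3). All values are at most $u_i^N+O(W^2)$.

Next, firm 1 mutates to $c_1$ repeatedly, as long as every price at the absorbing state is at most $p_i^N+W$. The value of $c_1$ stays at most $r_1$.

Let $y_i$ be the lowest grid price above $p_i^N+W$. Its value starts at $u_i^N-o(1)$, and it is never played in a period with a mutation. As long as no cost is greedy, it faces prices of at least $\underline e$ and retains a value of at least $u_i^N-o(1)>r_i$. By induction, no cost ever becomes greedy.

Any price above $p_i^N+W$ that becomes greedy must therefore have initial value at least $u_i^N-o(1)$. By (6) and single-peakedness, it equals $p_i^N+o(1)$. All greedy profiles are thus $p^N+o(1)$. By Lemma 1(b), non-greedy values remain at most $u_i^N+O(W^2)$.

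If this procedure never stops, it enters a cycle. By (E2), the rivals of firm 1 never switch on that cycle. Their margins are then at least $h_i\chi-2\beta$, as required.

Otherwise it stops at a profile $a$ with $d=\max_j(a_j-p_j^N)>W$. Let $k$ attain the maximum. We have $d=o(1)$, $a_j\ge p_j^N-W^2$, and $\partial_iu_i(p^N)=0$. Taylor's formula gives
$$u_i(a)\ge u_i^N+\lambda d-O(d^2)\qquad(i\ne k).$$
These firms have margins of at least $\lambda d-O(d^2)\ge\lambda\Delta/2$. ∎

### C.2 Proof of Theorem 2

Start from the state in Lemma 5. Let $k$ be the exceptional firm, and choose $k'\ne k$. Let $k$ and $k'$ alternately trigger handovers by mutating to cost, beginning with $k$. In each handover, all other firms rise by one tick.

Work in a neighborhood of $p^N$ within $\mathcal P$ where $|\partial_iu_i|\le\theta\lambda/4$ and $|u_i-u_i^N|\le\underline h\chi/4$. With $m=\lambda\Delta/4$, conditions (b), (c) and (d2) of Lemma 2 hold for small $\Delta$. It remains to check the margins.

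Abandoned prices have values at most $u_i^N-\underline h\chi/2$. The value of a trigger stays below the larger of that bound and its initial value. In each handover, the triggering firm gains at least $\lambda\Delta$, and any other firm loses at most $\theta m$. A firm other than $k,k'$ gains at least $\lambda\Delta-\theta m$, since one of its rivals also rises. Thus every firm has margin at least $m$ whenever it has to switch, and each pair of handovers raises every profit by at least $\lambda\Delta/2$.

Fix a small $d>0$. After $\lfloor d/\Delta\rfloor$ pairs, the profile is $p^N+dw+o(1)$, where now $w_k=w_{k'}=1$ and all other coordinates equal 2. Non-greedy values are at most $u_i^N+o(1)$, so all margins are at least $\lambda d/3$.

For small $d$, the shifted path $\varphi+dw$ lies in the interior of $\mathcal P$, every profit increases along it, and its endpoint is within $\eta/2$ of $\varphi(1)$. One choice of $d$ works for all the finitely many vectors $w$. Apply Lemma 3 with $4m=\min\{\lambda d/3,\chi\underline h\}$, moving through sufficiently close points of this path with costs as triggers. Every component then contains a profile within $\eta$ of $\varphi(1)$. Proposition 2 completes the proof. ∎

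### C.3 Proof of Corollary 1

For part 1, the unique equilibrium is symmetric. Profit as a function of the common price is log-concave and has a positive derivative at the Nash price. Its derivative stays positive up to its lowest maximizer. Apply Theorem 2 along the diagonal, and approximate the two endpoints.

For part 2, let $u^*=u(p^*)$ strictly exceed $u^N$. I first show that the Jacobian $Du(p)$ is invertible whenever $u_i^N\le u_i(p)<u_i^*$ for both firms. Its off-diagonal entries are positive. If it were singular, its diagonal entries would be both negative or both positive.

If both were negative, the two gradients would point in opposite directions. This is impossible, because log-concavity gives $\nabla u_i(p)\cdot(p^*-p)>0$ for both firms. If both were positive, both prices would be strictly below their best replies. Tarski's theorem would then give $p_i<p_i^N$ for both firms, and hence $u_i(p)<u_i^N$, again a contradiction.

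Now solve
$$Du(\varphi(t))\,\varphi'(t)=u^*-u^N,\qquad\varphi(0)=p^N.$$
Along the solution, $u(\varphi(t))=u^N+t(u^*-u^N)$. It stays in the compact, interior set of individually rational profiles, so it extends to every $t<1$. Each initial portion is an improving path after rescaling time. Apply Theorem 2 and let $t\to1$. ∎
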